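# Inexact Limited Memory Bundle Method without Bounded Convexification Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact limited memory bundle method of Lampainen, Joki, Karmitsa and Mäkelä accumulates at points with $\operatorname{dist}(0,\partial f(x))\le\bar r$, where $\bar r$ bounds the subgradient errors. This guarantee assumes that the convexification parameters computed during the run stay bounded, which a single wrong function value can prevent. We remove the assumption by adding a randomized recovery step that uses $O(n)$ memory. The objective is locally Lipschitz continuous, the errors are bounded and adversarial, and the oracle approximates the gradient almost everywhere. With exact function values, every accumulation point almost surely satisfies the bound $\bar r$. With inexact function values, the bound $\bar r$ holds in mean square and the bound $2\bar r$ holds at every accumulation point. We show that no method can improve either of these two constants and that randomization is necessary. We also prove a dimension-free complexity bound.

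**AMS classification:** 90C26, 90C06, 49J52, 65K05

## 1. Introduction

In many large nonsmooth models, function values and subgradients come from simulations, truncated inner solvers or deliberately perturbed data. Their errors are then persistent and often biased. We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n,$$

where $f$ is locally Lipschitz continuous, function values have errors of at most $\bar q$, and subgradients have errors of at most $\bar r$. A point $x$ is called *$r$-stationary* if $\operatorname{dist}(0,\partial f(x))\le r$.

Lampainen, Joki, Karmitsa and Mäkelä [12] combined the limited memory bundle method [6] with the tilted subgradients of Hare, Sagastizábal and Solodov [7]. Their main theorem states that all accumulation points of the resulting method, `InexactLMBM`, are $\bar r$-stationary. As in [7], the convexification parameters $\eta_k$ are assumed to be bounded. This is a hypothesis on the run, and it fails on very simple problems. Take $f(x)=x^2/2$ and $x_1=\sqrt{2\bar q}>0$, report the value $0$ at $x_1$, and let all other data be exact. No later value is lower, so the method stays at the nonstationary point $x_1$ although $\bar r=0$.

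Several other approaches tolerate persistent errors. Noll [13] analyzes an inexact bundle method for particular classes of nonsmooth functions. Biased subgradient methods are studied for Clarke regular functions in [14] and for semialgebraic functions in [2]. The gradient sampling method of Berahas, Curtis and Zebiane [1] uses known error bounds and stops at an accuracy governed by the evaluation errors.

For globally Lipschitz functions, the closest finite-time result is due to Kornowski, Padmanabhan, Wang, Zhang and Sra [11, Theorem 4.5]. It states the bound $\bar r+\varepsilon$ for the expected Goldstein stationarity measure. Remark 3 shows that, for their algorithm, the coefficient of $\bar r$ must in fact be at least $2$, and the mean square is not $O(\bar r^2)$.

We add to `InexactLMBM` a recovery step that is called when $\eta_k$ becomes large. With no assumption on $\{\eta_k\}$, the reported points almost surely have the following properties (Theorem 1):

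- if function values are exact, every accumulation point is $\bar r$-stationary;
- for any $\bar q$, every accumulation point is $2\bar r$-stationary, and $\bar r$ need not be known;
- if $\bar r$ is known, then in addition the radius $\bar r$ holds in mean square and at some accumulation point.

If $\{\eta_k\}$ happens to be bounded, the recovery step is called finitely often and we obtain the conclusion of [12]. None of the radii depends on $\bar q$.

These guarantees differ from [12] in using randomization, in the factor $2$, and in a mild condition on the oracle (Assumption 4). Theorem 3 shows that all three are unavoidable when $\bar q>0$. Theorem 2 gives a finite-time version with $O(\delta^{-1}\varepsilon^{-3})$ evaluations.

The recovery step uses known devices. Sampling a gradient at a random point of a step comes from [15]. Many short steps followed by averaging come from [4], and the connection with momentum from [16]. The new ingredient is Lemma 3, which bounds the observed and the true averaged gradients together, with coefficient one in front of $\bar r^2$. For continuous-time trajectories of path-differentiable functions, the threshold $\bar r$ already appears in [2, Lemma 4].

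Section 2 describes the method and Section 3 proves its convergence. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Inexact Limited Memory Bundle Method with Recovery

**Notations and preliminaries.** The norm is Euclidean, $B_r$ is the closed ball of radius $r$ about the origin, and $\mathcal F_c=\{x\mid f(x)\le c\}$. The Clarke subdifferential $\partial f$ is locally bounded and upper semicontinuous. Its values are nonempty, compact and convex, and contain the gradient wherever it exists [3]. Following Goldstein [5], put

$$S_\delta(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in x+B_\delta}\partial f(y)\Big),\qquad \delta\ge0 .$$

Upper semicontinuity gives $S_\delta(x)\uparrow S_0(x)$ as $\delta\downarrow0$. Also $S_{2\delta}(\bar x)\le S_\delta(x)$ whenever $\|x-\bar x\|\le\delta$. Hence

$$x^i\to\bar x\quad\Longrightarrow\quad S_0(\bar x)\le\sup_{\delta>0}\,\liminf_{i\to\infty}S_\delta(x^i).\tag{1}$$

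An *evaluation* at $y$ returns a number $\phi$ and a vector $\xi$ with

$$|\phi-f(y)|\le\bar q,\qquad \xi\in\partial f(y)+B_{\bar r}.\tag{2}$$

The answer may be any measurable function of $y$ and of all earlier evaluation points.

**Bundle elements.** These are defined as in [12]. Let $x_k$ be the basic point and $\hat f_k$ its stored value. Let $(f_{k+1},\xi_{k+1})$ be the answer at the auxiliary point $y_{k+1}=x_k+s_k$. Set

$$\begin{aligned}
\alpha_{k+1}&=\hat f_k-f_{k+1}+\xi_{k+1}^\top s_k,&\quad \eta_{k+1}&=\gamma+\max\{0,-2\alpha_{k+1}/\|s_k\|^2\},\\
\xi^{mod}_{k+1}&=\xi_{k+1}+\eta_{k+1}s_k,&\quad \beta_{k+1}&=\alpha_{k+1}+\tfrac12\eta_{k+1}\|s_k\|^2 .
\end{aligned}\tag{3}$$

If $s_k=0$, we reuse the answer stored at $x_k$ and put $\eta_{k+1}=\gamma$. In both cases $\beta_{k+1}\ge\frac\gamma2\|s_k\|^2$.

**Matrix updating.** The search direction is $-D_k\tilde\xi_k$, where $\tilde\xi_k$ is the aggregate subgradient. Starting from $D_1=I$, limited memory BFGS updates follow serious steps and limited memory SR1 updates follow null steps [6]. We require

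$$\varrho I\preceq D_k\preceq CI,\qquad\text{and}\qquad \tilde\xi_{k+1}^\top D_{k+1}\tilde\xi_{k+1}\le\tilde\xi_{k+1}^\top D_k\tilde\xi_{k+1}\ \text{ after a null step}.\tag{4}$$

An update that would violate (4) is skipped. Each $D_k$ is a low-rank modification of a multiple of $I$, so the test costs $O(n)$ operations for a fixed memory size. This rule replaces the correction and the direction scaling of [12].

**Sampling cycles.** A *cycle* has parameters $T\in\mathbb N$, $\nu\in(0,1]$ and $\tau,\mu>0$. It starts at a point $p$, with $u_1=p$ and $a_1=0$. For $i=1,\dots,T$, draw fresh independent uniform samples $\sigma_i\in[0,1]$ and $\zeta_i\in B_\mu$, and set

$$u_{i+1}=u_i-\frac\tau Ta_i,\qquad v_i=u_i+\sigma_i(u_{i+1}-u_i)+\zeta_i,\qquad a_{i+1}=(1-\nu)a_i+\nu b_i,\tag{5}$$

where $b_i$ is the inexact subgradient returned at $v_i$. The cycle outputs

$$p^+=u_{T+1},\qquad W=\max\Big\{\|\bar b\|^2,\ \frac1T\sum_{i=1}^T\|a_i\|^2\Big\}.$$

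For the vectors of a cycle, a bar denotes the mean over $i=1,\dots,T$. The observable number $W$ controls both the averaged subgradient and the distance travelled. A cycle uses no function values.

**Algorithm.** Besides the basic points $x_k$, the method produces *reported points* $z_j$, which are its approximate solutions.

> **Algorithm 1 (bundle method with recovery).**
>
> **Data:** $\varepsilon_L\in(0,\frac12)$, $\gamma>0$, $t_{min}\in(0,1]$, $0<\varrho\le1\le C$ and $H>0$.
>
> **Step 0** (*Initialization*). Evaluate at $y_1=x_1$. Set $\hat f_1=f_1$ and $k=j=1$.
>
> **Step 1** (*Serious step initialization*). Set $m=k$, $\tilde\xi_k=\xi_k$ and $\tilde\beta_k=0$.
>
> **Step 2** (*Direction finding*). With $D_k$ satisfying (4), set $d_k=-D_k\tilde\xi_k$ and $w_k=\tilde\xi_k^\top D_k\tilde\xi_k+2\tilde\beta_k$.
>
> **Step 3** (*Reporting*). Let $\bar\eta_k$ be the largest convexification parameter computed so far, or $0$ if there is none. If $\bar\eta_k>Hj$, obtain $z_j$ from Algorithm 2 and increase $j$ by one. Otherwise, if $w_k\le j^{-3}$, set $z_j=x_k$ and increase $j$ by one.
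>
> **Step 4** (*Auxiliary point*). Choose $t_k\in[t_{min},1]$, set $s_k=t_kd_k$, and evaluate at $y_{k+1}=x_k+s_k$.
>
> **Step 5** (*Serious step*). If $f_{k+1}-\hat f_k\le-\varepsilon_Lt_kw_k$, set $x_{k+1}=y_{k+1}$ and $\hat f_{k+1}=f_{k+1}$, increase $k$ by one, and go to Step 1.
>
> **Step 6** (*Null step and aggregation*). Set $x_{k+1}=x_k$ and $\hat f_{k+1}=\hat f_k$, and compute (3). Let $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ minimize $\xi^\top D_k\xi+2\beta$ over the convex hull of $(\xi_m,0)$, $(\xi^{mod}_{k+1},\beta_{k+1})$ and $(\tilde\xi_k,\tilde\beta_k)$. Increase $k$ by one and go to Step 2.

> **Algorithm 2 (recovery).**
>
> **Data:** an allowed increase $\Gamma\in[0,\infty]$ and a noise estimate $\hat r\ge0$.
>
> **Step 0** (*Initialization*). Set $p_1=x_k$, $\phi_1=\hat f_k$, $T=j^2$, $\nu=\tau=1/j$ and $\mu=j^{-3}$.
>
> **Step 1** (*Cycles*). For $l=1,2,\dots$, run a cycle from $p_l$, call its output $(p_{l+1},W_l)$, and obtain the inexact value $\phi_{l+1}$ at $p_{l+1}$. Stop with $N=l$ as soon as $l=j^2$ or $\phi_{l+1}>\phi_1+\Gamma$.
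>
> **Step 2** (*Selection*). Return $z_j=p_l$, where $l\le N$ is chosen by one of two rules, fixed in advance.
>
> - *Rule E (exact function values).* Minimize $\phi_l-\phi_{l+1}$.
> - *Rule I (inexact function values).* Draw $l$ uniformly from $\mathcal A=\{l\le N\mid W_l\le\hat r^2+j^{-1/2}\}$. If $\mathcal A$ is empty, minimize $W_l$.

**Remark 1.** Algorithm 2 stores a fixed number of vectors. Minimizers are updated as the cycles proceed. For the uniform draw, the $i$th element of $\mathcal A$ replaces the stored candidate with probability $1/i$. The draw has no influence on any evaluation point.

## 3. Convergence Analysis

**Assumption 1.** The function $f$ is locally Lipschitz continuous.

**Assumption 2.** All evaluations satisfy (2).

**Assumption 3.** There is $c\ge c_0:=f(x_1)+2\bar q$ such that $\mathcal F_c$ is bounded and either

1. $2\bar q\le\Gamma\le c-c_0$, or
2. $\Gamma=\infty$ and no point with $f(x)=c$ is $\bar r$-stationary.

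**Assumption 4.** Outside a fixed Lebesgue null set, $f$ is differentiable and every evaluation at $y$ satisfies $\|\xi-\nabla f(y)\|\le\bar r$.

For exact function values we may take $\Gamma=0$ and $c=f(x_1)$, and then Assumption 3 is the level set assumption of [12]. For coercive $f$, any finite $\Gamma\ge2\bar q$ is allowed, and its size does not affect the final accuracy. The second alternative needs no knowledge of $\bar q$. It holds, for example, if $f$ is coercive and its $\bar r$-stationary points form a bounded set.

Assumption 4 follows from Assumption 2 whenever $\partial f$ is a singleton almost everywhere. This covers Clarke regular functions and semialgebraic functions. For general $f$, it only asks the oracle to approximate the gradient at almost all points where the gradient exists.

The first two lemmas concern the bundle iteration. They adapt the arguments of [6, 12] and make the dependence on $\eta_k$ explicit. They hold for every run, under Assumptions 1 and 2 and the boundedness of $\mathcal F_{c_0}$.

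**Lemma 1.** We have $x_k\in\mathcal F_{c_0}$, and $w_{k+1}\le w_k$ at null steps. The sequences $\{w_k\}$, $\{\tilde\xi_k\}$, $\{y_k\}$ and $\{\xi_k\}$ are bounded. There is a constant $L_0$ such that, for all $k$ and $\delta>0$,

$$S_\delta(x_k)\le\bar r+\sqrt{w_k/\varrho}+\bar\eta_k\sqrt{w_k/\gamma}+\frac{2L_0w_k}{\gamma\delta^2}.\tag{6}$$

*Proof.* The values $\hat f_k$ do not increase, so $f(x_k)\le\hat f_1+\bar q\le c_0$. At a null step, $w_{k+1}$ is at most the minimum in Step 6 by (4), and that minimum is at most $w_k$. Thus

$$\varrho\|\tilde\xi_k\|^2\le w_k\le w_m\le C\|\xi_m\|^2.$$

The vectors $\xi_m$ are returned at points of the compact set $\mathcal F_{c_0}$, so they are bounded. Hence $w_k$, $\tilde\xi_k$, $d_k$, $y_k$ and $\xi_k$ are bounded. Let $L_0$ bound the norms of all subgradients at the points $y_k$.

Put $\xi_m^{mod}=\xi_m$ and $\beta_m=0$, and note that $y_m=x_k$. By induction on the null steps, there are convex weights $\lambda_m,\dots,\lambda_k$ with $(\tilde\xi_k,\tilde\beta_k)=\sum_i\lambda_i(\xi_i^{mod},\beta_i)$. Therefore

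$$\sum_i\lambda_i\|y_i-x_k\|^2\le2\tilde\beta_k/\gamma\le w_k/\gamma .$$

Choose $g_i\in\partial f(y_i)$ with $\|g_i-\xi_i\|\le\bar r$. By (3) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_i\lambda_ig_i\Big\|\le\bar r+\|\tilde\xi_k\|+\bar\eta_k\sqrt{w_k/\gamma}.$$

The indices with $\|y_i-x_k\|>\delta$ have total weight at most $w_k/(\gamma\delta^2)$. Replacing their $g_i$ by $g_m$ gives (6). ∎

**Lemma 2.** If there are infinitely many serious steps, then $w_k\to0$ along them. If there are finitely many and $\{\eta_k\}$ is bounded, then $w_k\to0$. In every run, infinitely many points $z_j$ are reported.

*Proof.* A serious step lowers $\hat f_k$ by at least $\varepsilon_Lt_{min}w_k$, and $\hat f_k\ge\inf f-\bar q>-\infty$. This proves the first claim.

At a null step, (3) gives

$$t_kd_k^\top\xi^{mod}_{k+1}-\beta_{k+1}=f_{k+1}-\hat f_k+\tfrac12\eta_{k+1}\|s_k\|^2>-\varepsilon_Lt_kw_k .$$

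Since $\beta_{k+1}\ge0$ and $t_k\le1$, it follows that $\beta_{k+1}+\tilde\xi_k^\top D_k\xi_{k+1}^{mod}\le\varepsilon_Lw_k$. Using the weights $(0,\lambda,1-\lambda)$ in Step 6, we obtain

$$w_{k+1}\le w_k-\lambda(1-2\varepsilon_L)w_k+\lambda^2C\|\xi_{k+1}^{mod}-\tilde\xi_k\|^2\qquad\text{for all }\lambda\in[0,1].$$

If $\{\eta_k\}$ is bounded, Lemma 1 bounds the coefficient of $\lambda^2$ by a constant $Q$. If, moreover, all late steps are null steps, then $w_k$ decreases to a limit $w$. This limit satisfies $(1-2\varepsilon_L)w\le\lambda Q$ for all $\lambda\in(0,1]$, so $w=0$.

Finally, suppose that $j$ is eventually constant. Then $\bar\eta_k\le Hj$ and $w_k>j^{-3}$ for all large $k$, which contradicts the first two claims. ∎

The next lemma is the main estimate. Its left side contains both the observable $W$ and the unobservable $\|\bar g\|^2$.

**Lemma 3.** Let $b_i=g_i+e_i$ with $\|b_i\|\le G$ and $\|e_i\|\le\bar r$ for $i=1,\dots,T$. Define $a_i$ and $W$ as in a cycle, and let $\theta=1/(\nu T)$. Then

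$$\frac{W+\|\bar g\|^2}{1+2\theta}\le\bar r^2+4\nu G^2+\frac2T\sum_{i=1}^Tg_i^\top a_i .\tag{7}$$

*Proof.* We have $\|a_i\|\le G$. Expanding $\|a_i+\nu(b_i-a_i)\|^2$ gives

$$2b_i^\top a_i\ge2\|a_i\|^2+\frac{\|a_{i+1}\|^2-\|a_i\|^2}{\nu}-4\nu G^2 .$$

Add the identity $-2e_i^\top a_i=\|a_i-e_i\|^2-\|a_i\|^2-\|e_i\|^2$ and average over $i$. Write $A=\frac1T\sum_i\|a_i\|^2$. By Jensen's inequality, the right side of (7) is at least

$$\Big(A+\frac\theta2\|a_{T+1}\|^2\Big)+\Big(\|\bar a-\bar e\|^2+\frac\theta2\|a_{T+1}\|^2\Big).\tag{8}$$

Summing the recursion for $a_i$ yields

$$\bar b=\bar a+\theta a_{T+1},\qquad \bar g=(\bar a-\bar e)+\theta a_{T+1}.$$

For any vectors $x$ and $y$ we have $\|x+\theta y\|^2\le(1+2\theta)(\|x\|^2+\frac\theta2\|y\|^2)$. Since $\|\bar a\|^2\le A$, the first bracket in (8) is at least $W/(1+2\theta)$. The second is at least $\|\bar g\|^2/(1+2\theta)$. ∎

Let $f_\mu(x)=\mathbb E f(x+\zeta)$ with $\zeta$ uniform in $B_\mu$. This function is continuously differentiable, with $\nabla f_\mu(x)=\mathbb E\nabla f(x+\zeta)$.

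**Lemma 4.** Let Assumptions 1, 2 and 4 hold, and condition on the history before a cycle that starts at $p$. Let $L>0$ and $G=L+\bar r$, and suppose that all subgradients on $p+B_{\tau G+\mu}$ have norm at most $L$. Almost surely the gradients $g_i=\nabla f(v_i)$ exist, $\|\bar g\|\le L$, $W\le G^2$, $\|p^+-p\|\le\tau G$, and

$$S_\delta(p)\le\|\bar g\|\le\bar r+\sqrt W\qquad\text{for all }\delta\ge\tau\sqrt W+\mu .\tag{9}$$

Moreover,

$$\frac{W+\|\bar g\|^2}{1+2\theta}\le\bar r^2+4\nu G^2+\frac2\tau\big(f_\mu(p)-f_\mu(p^+)\big)+M,\tag{10}$$

where the random variable $M$ satisfies

$$\mathbb E\exp\big(\vartheta M-2\vartheta^2L^2W/T\big)\le1\qquad\text{for all }\vartheta>0 .\tag{11}$$

*Proof.* Suppose that $a_1,\dots,a_i\in B_G$. Then $u_1,\dots,u_{i+1}\in p+B_{\tau G}$, and every possible $v_i$ lies in $p+B_{\tau G+\mu}$. Hence $b_i,a_{i+1}\in B_G$. By induction these inclusions hold for all $i$, and $W\le G^2$.

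Given the past, $v_i$ has a density. So almost surely $g_i$ exists, $\|g_i\|\le L$ and $\|b_i-g_i\|\le\bar r$. Together with

$$\|v_i-p\|\le\frac\tau T\sum_{h=1}^T\|a_h\|+\mu\le\tau\sqrt W+\mu,$$

this gives (9).

Define

$$X_i=\frac2Tg_i^\top a_i-\frac2\tau\big(f_\mu(u_i)-f_\mu(u_{i+1})\big),\qquad M=\sum_{i=1}^TX_i .$$

Then (10) is (7). The vectors $a_i$, $u_i$ and $u_{i+1}$ are determined before $(\sigma_i,\zeta_i)$ is drawn, and

$$\mathbb E[g_i^\top a_i\mid\text{past}]=\int_0^1\nabla f_\mu\big(u_i+\sigma(u_{i+1}-u_i)\big)^\top a_i\,d\sigma=\frac T\tau\big(f_\mu(u_i)-f_\mu(u_{i+1})\big).$$

Thus, given the past, $X_i$ has mean zero and lies in an interval of length $4L\|a_i\|/T$. Hoeffding's lemma [8] states that a centered variable $X$ with values in an interval of length $\ell$ satisfies $\mathbb Ee^{\vartheta X}\le e^{\vartheta^2\ell^2/8}$. Applying it successively gives

$$\mathbb E\exp\Big(\vartheta M-\frac{2\vartheta^2L^2}{T^2}\sum_i\|a_i\|^2\Big)\le1.$$

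Since $\sum_i\|a_i\|^2\le TW$, this implies (11). ∎

For the next lemma and Theorem 1, let $L>0$ be a Lipschitz constant of $f$ on $\mathcal F_c+B_2$. Put $G=L+\bar r$ and $\delta_j=G/j+j^{-3}$. We write $\bar g_l$ for the mean true gradient of cycle $l$.

**Lemma 5.** Let Assumptions 1–4 hold. Almost surely, every call of Algorithm 2 with sufficiently large $j$ satisfies $p_1,\dots,p_N\in\mathcal F_c$ and

$$S_{\delta_j}(p_l)\le\|\bar g_l\|\le\min\{L,\ \bar r+\sqrt{W_l}\}\qquad(l\le N),\tag{12}$$

$$\frac1N\sum_{l=1}^N\big(W_l+\|\bar g_l\|^2\big)\le\bar r^2+j^{-1/2}.\tag{13}$$

If $\bar q=0$, the index selected by Rule E also satisfies $\|\bar g_l\|^2\le\bar r^2+j^{-1/2}$.

*Proof.* Let $j$ be so large that $\delta_j\le1$. Lemma 4 then applies to each cycle that starts in $\mathcal F_c$, and such a cycle satisfies (12). From (11), $W\le G^2$ and Markov's inequality with $\vartheta=tT/(4L^2G^2)$, we obtain

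$$\mathbb P(M>t)\le\exp\big(-t^2T/(8L^2G^2)\big).$$

Take $t=j^{-2/3}$. A call has at most $j^2$ cycles, and $\sum_jj^2\exp(-j^{2/3}/(8L^2G^2))<\infty$. By the Borel–Cantelli lemma, almost surely $M\le j^{-2/3}$ for all large $j$ and all cycles of that call that start in $\mathcal F_c$.

We have $\theta=1/j$, and $|f_\mu-f|\le Lj^{-3}$ at both ends of such a cycle. So (10) gives a constant $C_1$ with

$$W_l+\|\bar g_l\|^2\le\bar r^2+2(j+2)\big(f(p_l)-f(p_{l+1})\big)+C_1j^{-2/3}\qquad\text{whenever }p_l\in\mathcal F_c .\tag{14}$$

We next show that all cycles start in $\mathcal F_c$. Under the first alternative of Assumption 3, for $l\le N$,

$$f(p_l)\le\phi_1+\Gamma+\bar q\le c_0+\Gamma\le c .$$

Under the second alternative, there is $\kappa>0$ such that $S_\kappa(p)\ge\bar r+\kappa$ whenever $c-\kappa\le f(p)\le c$. Otherwise, compactness and (1) would give an $\bar r$-stationary point at level $c$. Take $j$ so large that $\max\{1,L\}\delta_j\le\kappa$ and $C_1j^{-2/3}\le\kappa^2$, and let $p_l\in\mathcal F_c$.

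- If $f(p_l)<c-\kappa$, then $f(p_{l+1})\le f(p_l)+L\delta_j\le c$.
- Otherwise $\|\bar g_l\|\ge\bar r+\kappa$ by (12), and (14) gives $f(p_{l+1})\le f(p_l)$.

Since $p_1\in\mathcal F_{c_0}$, induction proves the claim.

If $N<j^2$, the stopping test gives $f(p_{N+1})-f(p_1)>\Gamma-2\bar q\ge0$. Therefore, whether or not $N=j^2$,

$$\frac1N\sum_{l=1}^N\big(f(p_l)-f(p_{l+1})\big)\le\frac{c-\inf f}{j^2}.\tag{15}$$

Averaging (14) now gives (13) for large $j$. If $\bar q=0$, Rule E selects the smallest term of the sum in (15), and (14) for that index gives the last claim. ∎

**Theorem 1.** Let Assumptions 1–4 hold. The sequence $\{z_j\}$ is infinite. Almost surely it is bounded and has the following properties.

**(a)** If $\bar q=0$ and Rule E is used, every accumulation point is $\bar r$-stationary.

**(b)** If Rule I is used, every accumulation point is $(\bar r+\max\{\bar r,\hat r\})$-stationary. The radius is thus $2\bar r$ for every $\hat r\le\bar r$, including $\hat r=0$.

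**(c)** If Rule I is used with $\hat r\ge\bar r$, then some accumulation point is $\bar r$-stationary, and

$$\limsup_{J\to\infty}\frac1J\sum_{j=1}^JS_\delta(z_j)^2\le\bar r^2\qquad\text{for every }\delta>0 .\tag{16}$$

**(d)** If $\{\eta_k\}$ is bounded, Algorithm 2 is called finitely often, and all accumulation points of $\{z_j\}$ and of $\{x_k\}$ are $\bar r$-stationary.

Part (d) holds for every run and needs only Assumptions 1 and 2 and the boundedness of $\mathcal F_{c_0}$.

*Proof.* The sequence is infinite by Lemma 2. By Lemmas 1 and 5, all but finitely many of its points lie in $\mathcal F_c$.

Fix $\delta>0$. If $z_j=x_k$ is reported without recovery, then $w_k\le j^{-3}$ and $\bar\eta_k\le Hj$. So (6) gives

$$S_\delta(z_j)\le\bar r+O(j^{-1/2}).\tag{17}$$

If $z_j=p_l$ comes from Algorithm 2 and $j$ is large, then $S_\delta(z_j)\le\|\bar g_l\|$ by (12).

(a) The last claim of Lemma 5 and (17) give $\limsup_jS_\delta(z_j)\le\bar r$. Apply (1).

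(b) By (13), $\min_lW_l\le\bar r^2+j^{-1/2}$. Hence the selected index satisfies $W_l\le\max\{\bar r,\hat r\}^2+j^{-1/2}$, whether or not $\mathcal A$ is empty. From (12) and (17) we get $\limsup_jS_\delta(z_j)\le\bar r+\max\{\bar r,\hat r\}$. Apply (1).

(c) Since $\hat r\ge\bar r$, each term of (13) with $l\notin\mathcal A$ exceeds the right side of (13). Thus, for large $j$, the set $\mathcal A$ is nonempty and

$$V_j:=\frac1{|\mathcal A|}\sum_{l\in\mathcal A}\|\bar g_l\|^2\le\bar r^2+j^{-1/2}.$$

Condition on all evaluation points and answers. The uniform draws of the different calls are then independent. For large $j$, the selected value $\|\bar g_l\|^2$ lies in $[0,L^2]$ and has mean $V_j$. The strong law of large numbers for independent bounded variables, together with (17), gives (16). The exceptional null set does not depend on $\delta$.

By (16), there are indices $j_1<j_2<\cdots$ with $S_{1/i}(z_{j_i})\le\bar r+1/i$. By (1), any accumulation point of this bounded subsequence is $\bar r$-stationary.

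(d) Algorithm 2 is not called once $Hj\ge\sup_k\eta_k$, so the claim on $\{z_j\}$ follows from (17) and (1). If there are finitely many serious steps, $x_k$ is eventually constant and $w_k\to0$ by Lemma 2. Otherwise, every accumulation point of $\{x_k\}$ is a limit along serious step indices, and $w_k\to0$ along these. In both cases (6) and (1) finish the proof. ∎

With $\hat r=\bar r$, parts (b) and (c) hold for the same sequence. With exact subgradients and $\hat r=0$, part (b) gives Clarke stationarity however large the function errors are.

Cycles with fixed parameters give a finite-time counterpart of (b) and (c).

**Theorem 2.** Let $f$ be $L$-Lipschitz on $\mathbb R^n$, let $f(p_1)-\inf f\le\Delta$ with $\Delta>0$, and let Assumptions 2 and 4 hold. Given $\delta>0$, $\varepsilon\in(0,L]$ and $\pi_0\in(0,\frac12]$, put $G=L+\bar r$, $R=\bar r+\varepsilon$ and

$$\nu=\frac{\varepsilon R}{32G^2},\quad T=\Big\lceil\frac{512G^2}{\varepsilon^2}\Big\rceil,\quad\tau=\frac\delta{2R},\quad\mu=\min\Big\{\frac\delta2,\frac\Delta L\Big\},\quad K=\Big\lceil\frac{16\Delta}{\delta\varepsilon}+\ln\frac1{\pi_0}\Big\rceil .$$

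Run $K$ consecutive cycles from $p_1$, and let $\mathcal A=\{l\le K\mid W_l\le R^2\}$. With probability at least $1-\pi_0$, the set $\mathcal A$ is nonempty and

$$\max_{l\in\mathcal A}S_\delta(p_l)\le2\bar r+\varepsilon,\qquad\frac1{|\mathcal A|}\sum_{l\in\mathcal A}S_\delta(p_l)^2\le(\bar r+\varepsilon)^2 .$$

The number of evaluations is $KT=O\big(\Delta G^2\delta^{-1}\varepsilon^{-3}+G^2\varepsilon^{-2}\ln(1/\pi_0)\big)$.

*Proof.* Let $\omega=\varepsilon/R\in(0,1]$ and $\Sigma=\sum_{l\le K}(W_l+\|\bar g_l\|^2)$. The parameters satisfy

$$\bar r^2\le(1-\omega)R^2,\qquad4\nu G^2=\frac{\omega R^2}8,\qquad\theta\le\frac\omega{16},\qquad f_\mu(p_1)-f_\mu(p_{K+1})\le2\Delta .$$

Apply (11) successively to the $K$ cycles with $\vartheta=\omega T/(16L^2)$. By Markov's inequality, with probability at least $1-\pi_0$,

$$\sum_lM_l\le\frac\omega8\sum_lW_l+\frac1\vartheta\ln\frac1{\pi_0}\le\frac\omega8\Sigma+\frac{\varepsilon R}{32}\ln\frac1{\pi_0}.$$

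On this event, summing (10) and using $1/(1+2\theta)\ge1-\omega/8$ gives

$$\Big(1-\frac\omega4\Big)\Sigma\le\Big(1-\frac{7\omega}8\Big)KR^2+\frac{8\Delta R}\delta+\frac{\varepsilon R}{32}\ln\frac1{\pi_0}\le\Big(1-\frac{3\omega}8\Big)KR^2 .$$

Hence $\Sigma\le KR^2$. Each term of $\Sigma$ with $l\notin\mathcal A$ exceeds $R^2$. So $\mathcal A$ is nonempty and the mean of $\|\bar g_l\|^2$ over $\mathcal A$ is at most $R^2$. For $l\in\mathcal A$ we have $\tau\sqrt{W_l}+\mu\le\delta$, and both bounds follow from (9). ∎

**Remark 2.** For $\bar r\le L$, the leading term has the order $\Delta L^2\delta^{-1}\varepsilon^{-3}$ known for unbiased oracles [4]. Kornowski [10] shows that zero-respecting methods cannot improve this order in general, even with exact data.

## 4. Worst-Case Examples

A *method* here is any procedure, possibly randomized, that learns about $f$ only through evaluations and reports an infinite sequence $\{z_j\}$. It may know $\bar q$ and $\bar r$. It *attains the radius $s$* on an instance if, almost surely, $\{z_j\}$ has an accumulation point and all its accumulation points are $s$-stationary.

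**Theorem 3.** Let $n=1$ and $\bar q>0$, and fix a method. For each statement below there are a coercive Lipschitz function $f$ and an oracle satisfying Assumption 2 for which the statement is true.

**(a)** Given $0\le s<2\bar r$, the function is smooth and the method does not attain the radius $s$.

**(b)** Given $0\le s<\bar r$, Assumption 4 holds, and for some $\delta>0$ the upper limit in (16) exceeds $s^2$ with positive probability.

**(c)** Given that $\bar r=0$ and the method is deterministic, Assumption 4 holds, $f$ is $1$-Lipschitz, and no radius $s<1$ is attained.

**(d)** Given that $\bar r=0$ and Assumption 4 is not imposed, $f$ is $1$-Lipschitz and no radius $s<1$ is attained.

*Proof.* Let $f_0(x)=\epsilon\sqrt{1+x^2}$, so that $|f_0'|\le\epsilon$. Let $O_b$ be the oracle that returns $(f_0(y),b)$ at every $y$. We first run the method against $O_b$ and then choose $f$ with $|f-f_0|\le\bar q$. Every such $f$ is coercive.

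Given $h>0$, let $I$ be a closed interval of length $h$ that contains an accumulation point of this run with positive probability. If there is no such interval, then almost surely there is no accumulation point, and any $I$ will do.

(a) Choose $0<\epsilon<(2\bar r-s)/3$, $b=\bar r-\epsilon$ and $h=\bar q/(4\bar r)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $I$, and have integral at most $2h$. Put

$$f(x)=f_0(x)+2(\bar r-\epsilon)\int_{-\infty}^x\chi(t)\,dt .$$

Then $0\le f-f_0\le\bar q$ and $-\epsilon\le f'\le2\bar r-\epsilon$. Thus $|f'-b|\le\bar r$, and $O_b$ is a valid oracle for $f$. On $I$ we have $f'\ge2\bar r-3\epsilon>s$.

(b) Take $b=0$ and $h=\bar q/\bar r$. Choose $\epsilon\in(0,\bar r/2)$ and $\delta>0$ with $(1-4\delta/h)(\bar r-2\epsilon)^2>s^2$. For $t\in[0,h]$, put

$$f(x)=f_0(x)+(\bar r-\epsilon)\operatorname{dist}(x-t,h\mathbb Z).$$

The oracle $O_0$ satisfies Assumptions 2 and 4 for every $t$. We have $S_\delta\le\bar r$ everywhere, and $S_\delta(z)\ge\bar r-2\epsilon$ unless $z$ is within $\delta$ of $t+\frac h2\mathbb Z$.

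Let $t$ be uniform and independent of the run. The exceptional case has probability at most $4\delta/h$ for each $z_j$. By the reverse Fatou lemma, the upper limit in (16) has expectation greater than $s^2$. The same is then true for some fixed $t$.

For (c) and (d), take $\epsilon=b=1$. For an open set $U$ of measure at most $\bar q/2$, define

$$f(x)=f_0(x)+\int_{U\cap(-\infty,x]}\big(1-f_0'(t)\big)\,dt .$$

This function is $1$-Lipschitz, satisfies $0\le f-f_0\le\bar q$, and has $\partial f=\{1\}$ on $U$.

(c) Let $U$ contain the countably many evaluation points of the run and one accumulation point, if there is one. Consider the oracle that returns $f_0(y)$ together with $f'(y)$, or with any subgradient where $f'(y)$ does not exist. It satisfies Assumptions 2 and 4 with $\bar r=0$. It agrees with $O_1$ on $U$, so it produces the same run. At the chosen accumulation point, $S_0=1$.

(d) Take $h=\bar q/4$, and let $U$ be dense and contain $I$. Since $\partial f$ has a closed graph, $1\in\partial f(y)$ for all $y$. So $O_1$ satisfies Assumption 2 with $\bar r=0$, while $S_0=1$ on $I$. ∎

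Part (c) is an asymptotic version of the resisting oracle argument in [9, Theorem 3.2]. It applies to `InexactLMBM` and to every deterministic modification of it.

**Remark 3.** It matters that the steps in (5) are proportional to $a_i$ and are not clipped. Algorithm 3 of [11] subtracts a multiple of the inexact gradient from its previous step and clips the result to a fixed length. It returns the mean of a uniformly chosen block of consecutive evaluation points.

Let $0<a<\bar r<L$. Let $f:\mathbb R\to\mathbb R$ be $1$-periodic, with slope $L$ on an interval of length $a/(L+a)$ and slope $-a$ on the rest of the period. Let the oracle return $f'+\bar r$, which is at least $\bar r-a>0$.

Use the parameters of [11, Theorem 4.5] with $\delta=\varepsilon\to0$. There are $\Theta(\varepsilon^{-4})$ iterations, the clipping length is $\Theta(\varepsilon^3)$, and the gradient multiplier is $\Theta(\varepsilon^4)$. After $O(1/\varepsilon)$ iterations, every step goes left by exactly the clipping length. The iterates therefore cross $\Theta(1/\varepsilon)$ periods at constant speed, and the output $z$ is asymptotically uniform modulo $1$. Consequently,

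$$\mathbb E S_\delta(z)\to\int_0^1|f'|=\frac{2aL}{L+a},\qquad\mathbb E S_\delta(z)^2\to\int_0^1|f'|^2=aL .$$

The first limit can be arbitrarily close to $2\bar r$, and the second is not bounded by any multiple of $\bar r^2$. Rounding the corners of $f$ changes both limits arbitrarily little. This corrects a constant in [11] and does not affect the orders of complexity obtained there.

## 5. Conclusions

A randomized recovery step removes the boundedness assumption on the convexification parameters from the convergence theory of the inexact limited memory bundle method. With exact function values, the radius $\bar r$ is retained at every accumulation point. With inexact function values, the radius is $\bar r$ in mean square and $2\bar r$ at every accumulation point. Both of these constants are optimal over coercive Lipschitz functions.

The results are theoretical. The schedule in Algorithm 2 was chosen to keep the proofs simple, and its numerical performance has not been tested.
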